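# The optimal HSS rank for approximating the nonuniform discrete Fourier transform to relative accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wilber, Epperly and Barnett showed that a Fourier change of basis turns an $m\times n$ one-dimensional type-II nonuniform discrete Fourier transform matrix into one whose hierarchically semiseparable (HSS) blocks have $\epsilon$-rank at most $\lceil 2\pi^{-2}\log(4n)\log(4/\epsilon)\rceil$. Their error is measured block by block against the largest singular value. We show that the same leading term suffices for a single HSS matrix that has relative error $\epsilon$ on every vector, for any distinct nodes and any condition number. This requires a basis and a possibly unbalanced tree adapted to the nodes. The worst-case rank is
$$\frac{2}{\pi^2}\log n\,\log\frac1\epsilon+\mathcal O\Big(\log\frac n\epsilon\,\log\log\frac n\epsilon\Big),$$
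and the lower bound holds for all bases and all trees whose leaves have at most $2n/3$ columns. Any basis fixed in advance, including the Fourier basis, needs rank at least $n/6$ for some nodes. The results concern ranks, and we give no superfast algorithm for finding the adapted basis.

## 1. Introduction

The type-II nonuniform discrete Fourier transform (NUDFT) maps coefficients $x_1,\dots,x_n$ to the samples
$$b_j=\sum_{k=1}^n e^{-2\pi i p_j(k-1)}x_k,\qquad 1\le j\le m,$$
at distinct locations $p_j\in[0,1)$. For $m\ge n$, its inversion is a least-squares problem. The direct solver of Wilber, Epperly and Barnett [1] changes basis, replaces the resulting matrix by an HSS matrix, and solves the compressed problem. It rests on their Theorem 3.2, which states that every HSS row or column $A$ of the transformed matrix satisfies
$$\operatorname{rank}_\epsilon(A)\le\left\lceil\frac{2\log(4/\epsilon)\log(4n)}{\pi^2}\right\rceil. \tag{1.1}$$
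Here $\operatorname{rank}_\epsilon(A)$ counts the singular values above $\epsilon\|A\|$. All norms are 2-norms.

An error of this size can overwhelm the small singular values of the NUDFT matrix, and thereby change its range and the least-squares fit. Dividing $\epsilon$ by the condition number protects those singular values. However, a gap of fixed length in the samples makes the condition number exponentially large in $n$ (see, e.g., [2]), and then (1.1) gives no compression. We therefore study the following question.

> **Relative compression problem.** What HSS rank is needed to approximate the NUDFT, in a suitable basis, with relative error $\epsilon$ on every input?

### 1.1. Problem formulation

Let $m\ge n\ge2$. The NUDFT matrix is $V_{jk}=\gamma_j^{k-1}$, with distinct *nodes* $\gamma_j=e^{-2\pi ip_j}$.

A *tree* is a binary tree whose vertices $t$ carry a set $J_t$ of rows and a set $K_t$ of columns. The root carries all rows and columns, and the sets of two siblings partition those of their parent. We put $n_t=|K_t|$. To exclude trivial trees we require $n_t\le 2n/3$ at each leaf. We do not require balance or contiguous index sets.

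The *HSS row* and *HSS column* of a matrix $H$ at $t$ are $H(J_t,K_t^c)$ and $H(J_t^c,K_t)$. The largest rank of these blocks is the *HSS rank* of $H$. A matrix of HSS rank $R$ has nested off-diagonal generators with at most $R$ columns [1, §3.3].

We seek an invertible $T\in\mathbb C^{n\times n}$, a tree, and a matrix $H$ of small HSS rank such that
$$\|(VT-H)y\|\le\epsilon\,\|VTy\|\qquad\text{for all }y\in\mathbb C^n. \tag{1.2}$$

### 1.2. Cauchy-like forms with arbitrary poles

Choose distinct *poles* $\lambda_1,\dots,\lambda_n$ on the unit circle and nonzero scalars $c_1,\dots,c_n$. Set $\varphi(z)=\prod_k(z-\lambda_k)$, and let column $k$ of $T$ hold the coefficients of the polynomial $c_k\varphi(z)/(z-\lambda_k)$. These are scaled Lagrange polynomials, so $T$ is invertible. The matrix $C=VT$ has entries
$$C_{jk}=\frac{\varphi(\gamma_j)\,c_k}{\gamma_j-\lambda_k}, \tag{1.3}$$
understood as a limit if $\gamma_j=\lambda_k$. With $\Gamma=\operatorname{diag}(\gamma_j)$ and $\Lambda=\operatorname{diag}(\lambda_k)$, it satisfies
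$$\operatorname{rank}(\Gamma C-C\Lambda)\le1. \tag{1.4}$$
The matrix $VF^*$ of [1], where $F$ is a unitary DFT matrix, is the case $\lambda_k=e^{2\pi ik/n}$, $c_k=e^{\pi ik/n}/\sqrt n$. We let the poles depend on the nodes.

### 1.3. The optimal rank

**Theorem 1.1.** *There is an absolute constant $c$ with the following property. Let $n\ge2$ and $0<\epsilon\le1/2$, and put*
$$R_0=\frac2{\pi^2}\log n\,\log\frac1\epsilon,\qquad \Theta=\log\frac n\epsilon .$$

1. *For any $m\ge n$ distinct nodes, there are a matrix $T$, a tree, and a matrix $H$ of HSS rank at most $R_0+c\,\Theta\log\Theta$ that satisfy (1.2). The matrix $VT$ has the form (1.3) and has orthonormal columns. Neither $T$ nor the tree depends on $\epsilon$.*
2. *If the nodes are the $2n$-th roots of unity, then for every invertible $T$ and every tree, any $H$ satisfying (1.2) has HSS rank at least $R_0-c\,\Theta\log\Theta$.*
3. *For every invertible $T$ and every $m\ge n$, there are $m$ distinct nodes such that, on every tree, any $H$ satisfying (1.2) has HSS rank at least $n/6$.*

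The remainder is $o(R_0)$ when $\log\log n\ll\log(1/\epsilon)\le n^{o(1)}$. For example, if $\epsilon=n^{-a}$ with $a>0$ fixed, the optimal worst-case rank is $2a\pi^{-2}\log^2n+\mathcal O(\log n\log\log n)$.

The proof has three ingredients.

- **Adapted poles and clusters.** Suitable poles make $C$ orthonormal. For any poles, a clustering tree yields a bound like (1.1) with no separation assumption.
- **A nested approximation with entrywise accuracy.** We construct $H$ explicitly, with small relative error in every entry and no loss from the depth of the tree. This also strengthens the conclusion of [1] for its own matrix and tree, at the price of lower-order terms.
- **A lower bound for arbitrary row sets.** Take $n$ consecutive columns of the $2n$-point DFT. We bound from below the number of intermediate singular values for every balanced choice of rows.

### 1.4. Related work

The closest results are (1.1) and its refinements. Beckermann, Kressner and Wilber [3, Thm. 2.2] treat transformed Toeplitz-like matrices, with the block size in place of $n$. They also observe that rational approximation gives entrywise relative accuracy on a single block. Li and Liu [4, Thm. 2.4] record the dependence on block size for the NUDFT and use it in two dimensions. These bounds use equispaced poles and concern one block at a time. They rely on the singular value estimates of Beckermann and Townsend [5], as does our Proposition 3.4.

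Orthogonalizing against the nodes is a classical remedy for ill-conditioning [6, 7]. Our poles are Szegő quadrature nodes [8, 9], and Lemma 3.1 restates that theory. Square orthogonal Cauchy-like matrices are studied in [10]. Our tree is a form of single-linkage clustering [11]. Exponential sums appear in the one-dimensional fast multipole method of Yarvin and Rokhlin [12], and their construction by the trapezoidal rule is analyzed in [13]. Lemma 3.7 is the dyadic argument for triangular truncation [14].

For time and frequency limiting to fixed intervals, Landau and Widom [15] found the asymptotic number of intermediate eigenvalues. See [16] for recent uniform estimates, and [17] for a logarithmic lower bound on a related entropy for general sets. Part 2 of Theorem 1.1 requires the Landau–Widom constant as a lower bound for arbitrary row sets, which may depend on both $n$ and $\epsilon$. We obtain it by exponential reweighting, a device familiar from the theory of Toeplitz determinants.

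### 1.5. Organization

Section 2 recalls a singular value bound. Section 3 constructs the basis, the tree and the approximation, and proves part 1 of Theorem 1.1. Section 4 proves parts 2 and 3. Section 5 discusses extensions and limitations.

## 2. Singular values and displacement structure

We normalize arc length so that the unit circle has length $1$, and we measure distance along the circle.

**Lemma 2.1.** *Consider two closed arcs separated on both sides by gaps of length $r>0$, and let one of them have length $a$. Let $A$ and $B$ be diagonal matrices, with the diagonal of $A$ in one arc and that of $B$ in the other. If $\operatorname{rank}(AX-XB)\le\rho$, then for $k\ge1$,*
$$\sigma_{\rho k+1}(X)\le4\exp\Big(-\frac{\pi^2k}{2\log(4\xi)}\Big)\|X\|,\qquad \xi=\frac{\sin\pi(a+r)}{\sin\pi r}.$$

*Proof.* Combine [5, Thm. 2.1] with the bound for Zolotarev numbers of arcs in [1, Lem. 2.1]. The cross-ratio there is $\eta=\xi^2$. If an arc is a single point, then $\operatorname{rank}X\le\rho$. ∎

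Concavity of the sine gives
$$\xi\le\min\{1+a/r,\ 1/\sin\pi r\}. \tag{2.1}$$

## 3. The low rank properties of the adapted matrix

### 3.1. Choosing the poles

**Lemma 3.1.** *For any $m\ge n$ distinct nodes, the poles and scalars in (1.3) can be chosen so that $C^*C=I$.*

*Proof.* Give the polynomials of degree less than $n$ the inner product $\sum_jf(\gamma_j)\overline{g(\gamma_j)}$. It is positive definite because $m\ge n$. Multiplication by $z$ is an isometry on the subspace of degree less than $n-1$. Extend it to a unitary operator $Z$ on the whole space.

We have $f(Z)1=f$ whenever $\deg f<n$. Thus $Z$ has a cyclic vector, and its eigenvalues $\lambda_1,\dots,\lambda_n$ are distinct points of the unit circle. Its characteristic polynomial $\varphi$ satisfies
$$(Z-\lambda_k)\frac{\varphi(z)}{z-\lambda_k}=\varphi(Z)1=0 .$$
The polynomials $\varphi(z)/(z-\lambda_k)$ are therefore eigenvectors of $Z$, and so they are orthogonal. Choose $c_k$ to normalize them. ∎

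### 3.2. The geometry of the clusters

These poles can cluster at many scales, so the tree must follow their spacing. We identify rows with nodes and columns with poles.

**Definition 3.2.** A tree is *admissible* if its nonroot vertices have radii $r_t\ge0$, which do not increase from parent to child, such that the following holds. If $r_t=0$, then $t$ consists of one node, one pole, or a coincident node and pole. If $r_t>0$, then $n_t\ge1$ and there is a closed arc $\mathcal A_t$ of length at most $2r_t(n_t-1)$ with
$$\begin{aligned}
&\lambda_k\in\mathcal A_t\quad(k\in K_t), &&\operatorname{dist}(\lambda_k,\mathcal A_t)\ge2r_t\quad(k\notin K_t),\\
&\operatorname{dist}(\gamma_j,\mathcal A_t)\le r_t\quad(j\in J_t), &&\operatorname{dist}(\gamma_j,\mathcal A_t)\ge r_t\quad(j\notin J_t).
\end{aligned}$$

The tree of [1] is admissible for the roots of unity, with every $r_t=1/(2n)$.

We use the definition through one consequence. If $r_t>0$, then the nodes and the poles of a nonempty HSS row or column at $t$ lie in two arcs separated by gaps of length $r_t$. We call the arc containing the members of $t$ the *inner arc*. It is $\mathcal A_t$ for the HSS column and the $r_t$-neighborhood of $\mathcal A_t$ for the HSS row. In both cases its length is at most $2r_tn_t$.

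**Lemma 3.3.** *Any distinct nodes and any distinct poles have an admissible tree, each of whose leaves is a single row or a single column.*

*Proof.* Join each node to a nearest pole by an edge whose weight is their distance. The poles cut the circle into $n$ gaps. Discard one longest gap, and join the endpoints of every other gap by an edge whose weight is half its length. These edges form a spanning tree on the nodes and poles. No weight exceeds half the length of the discarded gap.

Start from singletons of radius $0$. Insert the edges in order of nondecreasing weight, taking node edges first in a tie. Each insertion merges two components. Make the merged component their parent, with radius equal to the weight of the edge. The radii are monotone, and vertices of radius $0$ have the required form.

Consider a component $(J,K)$ at the moment it is created, with radius $r>0$. Its poles span an arc $\mathcal A$ made of $|K|-1$ gaps of length at most $2r$. A gap adjoining $\mathcal A$ is either discarded or not yet inserted, so it has length at least $2r$. This proves the conditions on the poles. Every node in $J$ is within $r$ of a pole in $K$.

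A node lying in $\mathcal A$ either coincides with a pole in $K$ or lies in an inserted gap. In both cases its edge has already been inserted, so it belongs to $J$. Hence a node outside $J$ lies outside $\mathcal A$, and its nearest point in $\mathcal A$ is a pole. If its edge has not been inserted, its distance to every pole is at least $r$. Otherwise it is within $r$ of a pole outside $K$, so its distance to $\mathcal A$ is at least $2r-r=r$. ∎

### 3.3. Ranks of the HSS rows and columns

The argument of [1] now applies to arbitrary poles.

**Proposition 3.4.** *Let $C$ be as in (1.3), and let $t$ be a vertex of an admissible tree with $r_t>0$. Every submatrix $A$ of the HSS row or column of $C$ at $t$ satisfies*
$$\operatorname{rank}_\epsilon(A)\le\left\lceil\frac{2\log(4/\epsilon)\log(4\xi_t)}{\pi^2}\right\rceil,\qquad \xi_t=\min\Big\{2n_t+1,\ \frac1{\sin\pi r_t}\Big\}.$$

*Proof.* Submatrices inherit (1.4). Apply Lemma 2.1 and (2.1) with $a\le2r_tn_t$. ∎

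For $r_t=1/(2n)$ we have $\xi_t\le n$, which recovers (1.1).

Truncating the blocks one after another could accumulate error, and the tree of Lemma 3.3 can have depth comparable to $m$. The next theorem avoids any such accumulation.

**Theorem 3.5.** *Let $C$ be as in (1.3), fix an admissible tree, and let $L\ge7$. There is a matrix $H$ with*
$$|H_{jk}-C_{jk}|\le17L^2e^{-L}\,|C_{jk}|\qquad\text{for all }j,k, \tag{3.1}$$
*whose HSS row and column at each vertex with $r_t>0$ have rank at most*
$$\frac{2L}{\pi^2}\log(4Ln_t)+L+3. \tag{3.2}$$
*At vertices with $r_t=0$ these ranks are at most $1$.*

### 3.4. Constructing the approximation

We begin with an exponential sum for $G(d)=\pi/\sin\pi d$. Put
$$h=\frac{\pi^2}{L},\qquad\mathcal S=\{e^{\nu h}:\nu\in\mathbb Z\},\qquad w_s=\frac{hs}{1+e^{-s}} .$$

**Lemma 3.6.** *Let $L\ge7$, $0<d<1$ and $\delta=\min\{d,1-d\}$. Then*
$$\Big|\sum_{s\in\mathcal S}w_s\big(e^{-sd}+e^{-s(1-d)}\big)-G(d)\Big|\le16L^2e^{-L}G(d).$$
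*The terms with $s>L/\delta$ sum to at most $22e^{-L}G(d)$.*

*Proof.* Splitting Euler's integral $G(d)=\int_0^\infty u^{d-1}(1+u)^{-1}du$ at $u=1$ gives
$$G(d)=\int_{\mathbb R}f(v)\,dv,\qquad f(v)=\frac{s\,(e^{-sd}+e^{-s(1-d)})}{1+e^{-s}},\qquad s=e^v.$$
The sum in the lemma is the trapezoidal rule for this integral. We use [18, Thm. 5.1]: if $f$ is analytic and decays uniformly in $|\operatorname{Im}v|<a$, and the integral of $|f|$ along each horizontal line in that strip is at most $M$, then the error of the rule is at most $2M/(e^{2\pi a/h}-1)$.

Take $a=\pi/2-1/L$. In the strip, $\operatorname{Re}s\ge2|s|/(\pi L)$. If $|s|\le\pi/2$, then $\operatorname{Re}e^{-s}\ge0$ and $|1+e^{-s}|\ge1$. Otherwise $\operatorname{Re}s\ge1/L$, and $|1+e^{-s}|\ge1-e^{-1/L}\ge1/(2L)$. We may therefore take
$$M=\frac{\pi L^2}{d(1-d)}\le4L^2G(d),$$
where we used $\sin\pi d\le4d(1-d)$. Since $e^{2\pi a/h}-1=e^{L-2/\pi}-1\ge e^L/2$, the first claim follows.

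For the second claim put $u=s\delta$. The term with index $s$ is at most $2hue^{-u}/\delta$, and $ue^{-u}$ decreases for $u\ge1$. Bound the first term with $u>L$ separately, and the others by an integral in $\log u$. The total is at most $2(hL+1)e^{-L}/\delta$. Finally, $hL=\pi^2$ and $1/\delta\le G(d)$. ∎

Each $s$ contributes rank at most two to an HSS block. We now modify the terms so that, at each vertex, those with large $s$ vanish and those with small $s$ lie in one space of polynomials. Each term is modified only once.

*Proof of Theorem 3.5.* Write $\gamma_j=e^{2\pi i\theta_j}$ and $\lambda_k=e^{2\pi i\psi_k}$. If $\gamma_j=\lambda_k$, set $H_{jk}=C_{jk}$. Such an entry lies in no HSS block of a vertex with positive radius. For the other entries, let $d=d_{jk}\in(0,1)$ be $\theta_j-\psi_k$ modulo $1$. Then
$$C_{jk}=\Phi_{jk}\,G(d_{jk}),\qquad \Phi_{jk}=\frac{\varphi(\gamma_j)c_k\,e^{-\pi id_{jk}}}{2\pi i\lambda_k}.$$
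We set $H_{jk}=\Phi_{jk}\sum_{s\in\mathcal S}w_sA^{(s)}_{jk}$, with $A^{(s)}$ defined as follows.

*Definition of the terms.* Let $p=\lceil L\rceil$ and $E(u)=e^{-u}\sum_{i<p}u^i/i!$. Since $E'(u)=-e^{-u}u^{p-1}/(p-1)!$,
$$|E(u)-1|\le\frac{e^{1/2}}{2^p\,p!}\le e^{-L}\qquad(-\tfrac12\le u\le\tfrac12). \tag{3.3}$$
For $s\le1$, put
$$A^{(s)}_{jk}=e^{-sd}E\big(-s(d-\tfrac12)\big)+e^{-s(1-d)}E\big(s(d-\tfrac12)\big).$$
This is a polynomial in $d$ of degree less than $p$.

Now fix $s>1$. Call a nonroot vertex *isolated* if $sr_t>L$, and *small* if $4sr_tn_t\le1$. The maximal small vertices are disjoint. The members of each one lie in an arc of length at most $1/(2s)$. Let $\alpha_j$ for a node, and $\beta_k$ for a pole, be the counterclockwise offset from the start of that arc. Indices in no small vertex have offset $0$. Let $\chi_{jk}=1$ if row $j$ and column $k$ belong to exactly the same isolated vertices, and let $\chi_{jk}=0$ otherwise. Put
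$$A^{(s)}_{jk}=\chi_{jk}\Big[e^{-sd}E(-s\alpha_j)E(s\beta_k)+e^{-s(1-d)}E(s\alpha_j)E(-s\beta_k)\Big]. \tag{3.4}$$

*The error.* If $\chi_{jk}=0$, some isolated vertex $t$ contains exactly one of row $j$ and column $k$. Hence $\min\{d,1-d\}\ge r_t>L/s$. By Lemma 3.6, the omitted terms total at most $22e^{-L}G(d)$.

By (3.3), each retained exponential is multiplied by a factor within $3e^{-L}$ of $1$. The exponentials are positive, and their weighted sum is at most $(1+16L^2e^{-L})G(d)\le2G(d)$. The relative error is therefore at most $(16L^2+22+6)e^{-L}$, which gives (3.1).

*The ranks.* If $r_t=0$, the HSS row has at most one row and the HSS column has at most one column. Suppose $r_t>0$, and consider the HSS row. Its nodes and poles lie in disjoint arcs. We may thus choose real representatives of the angles, continuously along each arc, so that $d_{jk}=\theta_j-\psi_k$ throughout the block. The factor $\Phi_{jk}$ is then a row and column scaling and can be ignored. We divide $\mathcal S$ into four classes.

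(a) If $s\le1$, each column of the block of $A^{(s)}$ is a polynomial in $\theta_j$ of degree less than $p$.

(b) Suppose $s>1$ and $t$ is small. By monotonicity of the radii, neither $t$ nor any of its descendants is isolated. So $\chi_{jk}$ does not depend on $j\in J_t$. The vertex $t$ lies in a single maximal small vertex. For $j,j'\in J_t$, the numbers $\alpha_j-\alpha_{j'}$ and $\theta_j-\theta_{j'}$ are congruent modulo $1$ and have modulus less than $1/2$, so they are equal. Thus $\alpha_j-\theta_j$ is constant on $J_t$, and $e^{\pm s\theta_j}E(\pm s\alpha_j)$ is a polynomial in $\theta_j$ of degree less than $p$. Each column of the block is again such a polynomial.

(c) If $s>1$ and $t$ is isolated, the block is zero.

(d) Every remaining $s$ satisfies $1/(4r_tn_t)<s\le L/r_t$. There are at most $1+h^{-1}\log(4Ln_t)$ such values. For $j\in J_t$ and $k\notin K_t$, we have $\chi_{jk}=1$ precisely when two conditions hold: row $j$ lies in no isolated descendant of $t$, and the isolated vertices containing column $k$ are exactly the isolated ancestors of $t$. The first condition involves only $j$ and the second only $k$. Hence (3.4) has rank at most two on the block.

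Classes (a) and (b) together contribute rank at most $p\le L+1$. Adding class (d) gives (3.2). The same argument, with polynomials in $\psi_k$, applies to the HSS column. ∎

### 3.5. From entries to vectors

Write $|C|$ for the matrix of absolute values of the entries of $C$.

**Lemma 3.7.** *Every matrix of the form (1.3) satisfies $\||C|\|\le\log_2(4n)\,\|C\|$.*

*Proof.* Take all angles in $[0,1)$, with $\psi_1<\dots<\psi_n$. We have
$$\gamma_j-\lambda_k=2ie^{\pi i(\theta_j+\psi_k)}\sin\pi(\theta_j-\psi_k).$$
After unitary diagonal scalings, the entries of $C$ are therefore $|C_{jk}|$ when $\psi_k\le\theta_j$ and $-|C_{jk}|$ otherwise. This includes any row whose node is a pole, since such a row has only one nonzero entry.

Label row $j$ by the number of $k$ with $\psi_k\le\theta_j$, and label column $k$ by $k-1$. The sign is positive exactly when the row label is the larger one. The labels have $\lfloor\log_2n\rfloor+1$ binary digits. Split $|C|$ into pieces according to the first digit at which the two labels differ, with one more piece for equal labels. Each piece is a direct sum of submatrices on which the sign is constant, so it has norm at most $\|C\|$. There are at most $\log_2(4n)$ pieces. ∎

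*Proof of Theorem 1.1, part 1.* Take $C$ from Lemma 3.1 and the tree from Lemma 3.3. Let $L\ge7$ solve
$$17L^2e^{-L}=\epsilon/\log_2(4n).$$
Then $L=\log(1/\epsilon)+\mathcal O(\log\Theta)$. Theorem 3.5 and Lemma 3.7 give $\|C-H\|\le\epsilon$. This is (1.2), because $\|Cy\|=\|y\|$. By (3.2), the HSS rank is at most
$$\frac2{\pi^2}\Big(\log\frac1\epsilon+\mathcal O(\log\Theta)\Big)\big(\log n+\mathcal O(\log\Theta)\big)+\mathcal O(\Theta)=R_0+\mathcal O(\Theta\log\Theta).\qquad∎$$

**Remark 1 (least squares).** Let $x$ minimize $\|Vx-b\|$. Then $Vx=CC^*b$, so $y=H^*b$ satisfies $\|VTy-Vx\|\le\epsilon\|b\|$, whatever the condition number of $V$. Once the generators of $H$ are available, one HSS matrix-vector product gives the fit in the adapted basis.

## 4. Lower bounds on the HSS rank

Suppose $H$ satisfies (1.2) and has HSS rank $R$, and write $C=VT$. Descend from the root, always to a child with at least half the columns, until at most $2n/3$ columns remain. The resulting vertex $(J,K)$ has $n/3<|K|\le2n/3$. Define
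$$\begin{aligned}
Y_1&=\{y:\ y\text{ vanishes off }K,\ Hy\text{ vanishes off }J\},\\
Y_0&=\{y:\ y\text{ vanishes on }K,\ Hy\text{ vanishes on }J\}.
\end{aligned}$$
These are the kernels of the HSS column and the HSS row, so
$$\dim Y_1\ge|K|-R,\qquad\dim Y_0\ge n-|K|-R. \tag{4.1}$$

### 4.1. Bases fixed in advance

*Proof of Theorem 1.1, part 3.* Regard the columns of $T$ as polynomials. The Wronskian of each nonempty subset of them is a nonzero polynomial. Choose $\zeta$ on the unit circle at which none of these Wronskians vanishes. Take the nodes $\gamma_j=\zeta e^{ij\delta}$, with $\delta>0$ small.

Let $a_0(y),\dots,a_{n-1}(y)$ be the Taylor coefficients at $\zeta$ of the polynomial with coefficient vector $Ty$. As $\delta\to0$, the $m\times n$ matrix with entries $((\gamma_j-\zeta)/\delta)^l$ tends to a Vandermonde matrix of full column rank. Therefore
$$\|Cy\|^2\asymp\sum_{l<n}|a_l(y)|^2\delta^{2l}, \tag{4.2}$$
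with constants independent of $y$ and of small $\delta$. Put $q=\lfloor2n/3\rfloor$. By the choice of $\zeta$, the map $y\mapsto(a_0,\dots,a_{q-1})$ is injective on every coordinate subspace of dimension at most $q$. Hence there is $c_1>0$, independent of small $\delta$, such that
$$\|Cy\|\ge c_1\delta^{q-1}\|y\|\qquad\text{whenever $y$ has at most $q$ nonzero entries.} \tag{4.3}$$

Suppose $R<n/6$. Then $\dim(Y_0\oplus Y_1)>q$ by (4.1). Some unit vector $y=y_0+y_1$ in this space has $a_0(y)=\dots=a_{q-1}(y)=0$, and (4.2) gives $\|Cy\|=\mathcal O(\delta^q)$. On the other hand, $Hy_0$ and $Hy_1$ have disjoint supports. By (1.2) and (4.3),
$$\tfrac32\|Cy\|\ge\|Hy\|\ge\max_i\|Hy_i\|\ge\tfrac12\max_i\|Cy_i\|\ge\frac{c_1\delta^{q-1}}{2\sqrt2}.$$
The constants do not depend on $H$ or the tree, so this is a contradiction for small $\delta$. ∎

For the tree of [1], a gap in the samples already forces a large rank. If $J_t$ is empty, the HSS column at $t$ has rank $n_t$, since (1.2) makes $H$ injective.

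### 4.2. Reweighted Fourier matrices

For the rest of this section, $m=2n$ and $\gamma_j=e^{2\pi ij/m}$, with indices taken modulo $m$. For a function $g$, let $P_g$ be the orthogonal projector onto the range of $\operatorname{diag}(e^{g(\gamma_j)})V$.

**Lemma 4.1.** *Let $n$ be sufficiently large, let $\Theta\ge\log n$, and suppose $M=n/(20\Theta)\ge1$. If $g$ is analytic and $|\operatorname{Re}g|\le\Theta/2$ in $|z|<e^{1/M}$, then*
$$(P_g)_{jj}=\frac{n+2\operatorname{Re}\big(\gamma_jg'(\gamma_j)\big)}{m}+\mathcal O(n^{-7}),$$
*with an absolute implied constant.*

*Proof.* We use the Christoffel–Darboux formula for Bernstein–Szegő weights [19, Ch. XI]. If $q$ is a polynomial of degree at most $n$ with no zeros in the closed unit disk, then for $|z|=1$,
$$\max_{\deg f<n}\frac{|f(z)/q(z)|^2}{\int|f/q|^2}=n-2\operatorname{Re}\frac{zq'(z)}{q(z)}. \tag{4.4}$$
The integral is over the circle with normalized measure. Indeed, the space of functions $f/q$ has reproducing kernel $(1-B(z)\overline{B(w)})/(1-z\bar w)$, where $B(z)=z^n\overline{q(1/\bar z)}/q(z)$. On the circle, the diagonal of this kernel is $zB'(z)/B(z)$.

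Let $q$ be the Taylor polynomial of $e^{-g}$ of degree $n$. Cauchy's estimates and $n\le e^\Theta$ give
$$|qe^g-1|\le e^{\Theta}\sum_{k>n}e^{-k/(2M)}\le2Me^{-9\Theta}\le e^{-8\Theta}\qquad(|z|\le e^{1/(2M)}).$$
So $q$ has no zeros in this disk. Cauchy's estimate for the derivative of $\log(qe^g)$ gives $-q'/q=g'+\mathcal O(e^{-7\Theta})$ on the unit circle.

The function $|q|^{-2}$ extends analytically to $e^{-1/(2M)}\le|z|\le e^{1/(2M)}$, where it is bounded by $2e^\Theta$. On the circle it is at least $e^{-\Theta}/2$. Truncating its Fourier series at degree $n$ therefore causes a relative error $\mathcal O(e^{-7\Theta})$. The product of the truncated series and $|f|^2$ has degree less than $m$, so its mean over the nodes equals its integral. Consequently,
$$\frac1m\sum_i|e^{g(\gamma_i)}f(\gamma_i)|^2=\big(1+\mathcal O(e^{-7\Theta})\big)\int|f/q|^2\qquad(\deg f<n).$$
Now
$$(P_g)_{jj}=\max_{\deg f<n}\frac{|e^{g(\gamma_j)}f(\gamma_j)|^2}{\sum_i|e^{g(\gamma_i)}f(\gamma_i)|^2}.$$
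The result follows from (4.4), since $(P_g)_{jj}\le1$ and $e^{-\Theta}\le1/n$. ∎

### 4.3. Arbitrary sets of rows

For a set $J$ of rows, let $\mu_1\ge\dots\ge\mu_n$ be the eigenvalues of $V(J,:)^*V(J,:)/m$. Since $V^*V=mI$, these are the min-max values of $\|f_J\|^2/\|f\|^2$ for $f$ in the range of $V$. Let $N$ be the number of $\mu_i$ in the interval $(\epsilon^2,1-\epsilon^2)$.

**Theorem 4.2.** *Let $n\ge2$, $m=2n$, $0<\epsilon\le1/2$ and $\Theta=\log(n/\epsilon)$. For equispaced nodes and every $J$ with $m/12\le|J|\le11m/12$,*
$$N\ge\frac4{\pi^2}\log n\,\log\frac1\epsilon-\mathcal O(\Theta\log\Theta),$$
*with an absolute implied constant.*

*Proof.* Put $\ell=\log(1/\epsilon)$. We may assume that $\ell$ and $\log n$ both exceed a large absolute multiple of $\log\Theta$, and that $N\le\Theta^2$. Otherwise the claim is immediate. In particular, $n$ is large, $\epsilon\le1/8$, and $n$ exceeds any fixed power of $\Theta$ used below.

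*Step 1: $J$ has few runs.* Let $P=VV^*/m$ and $X=P(J,J^c)$. Since $XX^*=P(J,J)-P(J,J)^2$, the nonzero singular values of $X$ are the nonzero numbers $\sqrt{\mu_i(1-\mu_i)}$. All are at most $1/2$, and at most $N$ exceed $\epsilon$.

Suppose $J$ consists of $\nu$ maximal cyclic runs of consecutive indices. Take the last row $j$ of each run together with the column $j+1$. This gives a $\nu\times\nu$ submatrix of $X$ whose diagonal entries are all equal, with modulus $1/(m\sin(\pi/m))\ge1/\pi$. The modulus of its trace is at most the sum of its singular values. Thus $\nu/\pi\le N/2+\nu\epsilon$, and
$$\nu\le3N\le3\Theta^2. \tag{4.5}$$

*Step 2: the extreme eigenvalues contribute little.* We have $(\gamma_j-\gamma_i)P_{ij}=\gamma_j(1-\gamma_i^n\gamma_j^{-n})/m$, so $P$ has displacement rank at most two. For each run $I$, apply Lemma 2.1 with $r=1/m$ and $\xi\le n$. It shows that $P(I,I^c)$ is within $\epsilon/m$ of a matrix of rank $\mathcal O(\Theta^2)$.

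Restrict these approximations to the columns $J^c$ and stack them. By (4.5), $X$ is within $\epsilon/\sqrt m$ of a matrix of rank $\mathcal O(\Theta^4)$. The squares of those singular values of $X$ that are at most $\epsilon$ therefore sum to $\mathcal O(\Theta^4\epsilon^2)$. Since $\min\{\mu,1-\mu\}\le2\mu(1-\mu)$,
$$S:=\sum_{\mu_i\le\epsilon^2}\mu_i+\sum_{\mu_i\ge1-\epsilon^2}(1-\mu_i)=\mathcal O(\Theta^4\epsilon^2). \tag{4.6}$$

*Step 3: reweighting moves little mass.* Set $\tau=2\ell-4\log\Theta>0$, so that $e^\tau S=\mathcal O(1)$. Suppose $|\operatorname{Re}g|\le\tau/4$ at the nodes. Multiplying $f$ by $e^g$ increases each of $\|f_J\|^2/\|f\|^2$ and $\|f_{J^c}\|^2/\|f\|^2$ by a factor at most $e^\tau$. The min-max values $\mu_i^g$ for the range of $P_g$ thus satisfy
$$\mu_i^g\le e^\tau\mu_i,\qquad 1-\mu_i^g\le e^\tau(1-\mu_i).$$
Their sum is $\sum_{j\in J}(P_g)_{jj}$. If $n_1$ of the $\mu_i$ are at least $1-\epsilon^2$, this sum lies between $n_1-e^\tau S$ and $n_1+N+e^\tau S$. The same holds for $-g$, so
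$$\sum_{j\in J}(P_g-P_{-g})_{jj}\le N+\mathcal O(1). \tag{4.7}$$

*Step 4: choice of the weight.* Let $\chi$ be the indicator function on $\mathbb R/\mathbb Z$ of the union of the intervals of length $1/m$ centered at $j/m$, for $j\in J$. Its Fourier coefficients are
$$a_k=\hat a_k\,\frac{\sin(\pi k/m)}{\pi k/m},\qquad\hat a_k=\frac1m\sum_{j\in J}\gamma_j^{-k}.$$
With $M=n/(20\Theta)$, define
$$g(z)=\frac\tau2\Big(a_0-\frac12+2\sum_{k\ge1}a_ke^{-k/M}z^k\Big).$$
The real part of the bracket is the Poisson integral of $\chi-1/2$ at $e^{-1/M}z$. Hence $|\operatorname{Re}g|\le\tau/4\le\Theta/2$ in $|z|<e^{1/M}$. By Lemma 4.1, the left side of (4.7) equals
$$\frac4m\sum_{j\in J}\operatorname{Re}\big(\gamma_jg'(\gamma_j)\big)+\mathcal O(1)=2\tau\sum_{k\in\mathbb Z}|k|e^{-|k|/M}a_k\overline{\hat a_k}+\mathcal O(1).$$
For $|k|\le m$ we have $a_k\overline{\hat a_k}\ge|a_k|^2$. The terms with $|k|>m$ contribute $\mathcal O(1)$, because $m/M=40\Theta$. Keeping only $|k|\le k_0:=\lfloor M/\Theta\rfloor$, we obtain
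$$N\ge2\tau\Big(1-\frac1\Theta\Big)\sum_{|k|\le k_0}|k||a_k|^2-\mathcal O(1). \tag{4.8}$$

*Step 5: an isoperimetric estimate.* Define
$$D(u)=\int_0^1|\chi(v+u)-\chi(v)|^2\,dv=4\sum_k|a_k|^2\sin^2\pi ku .$$
We use the rearrangement inequality on the circle [20]: among sets $\Omega$ of a given measure, an arc maximizes $\iint_{\Omega\times\Omega}w(\operatorname{dist}(v,v'))\,dv\,dv'$ for every bounded nonincreasing $w$. For $y\le1/2$,
$$\int_0^yD(u)\,du=2ya_0-\iint_{\operatorname{dist}(v,v')\le y}\chi(v)\chi(v')\,dv\,dv',$$
so an arc minimizes this integral. For an arc of length $a_0\in[1/12,11/12]$, we have $D(u)=2u$ on $[0,1/12]$. Hence $\int_0^yD\ge y^2$ for $y\le1/12$.

Put $y_0=\Theta^4/k_0<1/12$. Exchanging the order of integration gives
$$\int_0^\infty\frac{D(u)\,du}{\max\{u,y_0\}^2}=\int_{y_0}^\infty\frac2{y^3}\int_0^yD(u)\,du\,dy\ge2\log\frac1{12y_0}=2\log n-\mathcal O(\log\Theta).$$
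On the other hand,
$$\int_0^\infty\frac{4\sin^2\pi ku}{\max\{u,y_0\}^2}\,du\le\min\Big\{2\pi^2|k|,\ \frac8{y_0}\Big\}.$$
The function $\chi$ has $2\nu$ jumps, so $|a_k|\le\nu/(\pi|k|)$. By (4.5), the frequencies $|k|>k_0$ contribute at most $8\nu^2/(y_0k_0)\le72$. It follows that
$$\sum_{|k|\le k_0}|k||a_k|^2\ge\frac{\log n}{\pi^2}-\mathcal O(\log\Theta).$$
Substituting this and $\tau=2\ell-4\log\Theta$ into (4.8) completes the proof. ∎

*Proof of Theorem 1.1, part 2.* If $n\le\Theta^3$, then $R_0\le3\Theta\log\Theta$ and there is nothing to prove. Otherwise $R_0\le\Theta^2/(2\pi^2)\le n/6$, so we may assume $R\le n/6$.

Let $(J,K)$ be the vertex in (4.1). By (1.2), every $f\in CY_1$ satisfies $\|f_{J^c}\|\le\epsilon\|f\|$, and every $f\in CY_0$ satisfies $\|f_J\|\le\epsilon\|f\|$. So at least $|K|-R$ of the $\mu_i$ are at least $1-\epsilon^2$, and at least $n-|K|-R$ are at most $\epsilon^2$. Thus $N\le2R$.

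Restriction to $J$ is injective on $CY_1$, which gives $|J|\ge|K|-R\ge m/12$. In the same way $|J^c|\ge m/12$. Theorem 4.2 now yields $R\ge R_0-\mathcal O(\Theta\log\Theta)$. ∎

**Remark 2 (blockwise bounds).** Suppose $C=VT$ is a multiple of a matrix with orthonormal columns, and its HSS blocks have $\epsilon$-rank at most $R$. The trailing right singular vectors of the two blocks at $(J,K)$ can replace $Y_0$ and $Y_1$ in the last proof. So the constant $2/\pi^2$ in (1.1) and Proposition 3.4 cannot be lowered by using another orthonormal basis or another tree.

## 5. Extensions

1) *Weighted samples.* Part 1 of Theorem 1.1 holds with $WV$ in place of $V$ for every positive diagonal matrix $W$, with the same rank bound and with the rows of (1.3) scaled by $W$. Use the weighted inner product in Lemma 3.1. Theorem 3.5 and Lemma 3.7 are unaffected by row scaling.

2) *Other Cauchy-like matrices.* The proof of Theorem 3.5 uses no special property of the numerators in (1.3). It applies to every matrix $u_jv_k/(\gamma_j-\lambda_k)$ whose $m+n$ points are distinct and lie on the unit circle. A Möbius transformation changes such a matrix only by diagonal scalings, so the same holds on the real line.

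3) *Computation.* The tree and $H$ are explicit once the poles and scalars are known. These come from the Szegő recurrence for the nodes, which costs $\mathcal O(mn)$ operations [6], followed by a unitary eigenvalue problem [8]. We have not analyzed this preprocessing in floating-point arithmetic or tested it numerically. The conversion $x=Ty$ to Fourier coefficients is as ill-conditioned as $V$.

4) *Extreme tolerances.* Theorem 1.1 holds for all $0<\epsilon\le1/2$, but it identifies the leading term only when $\log\log n\ll\log(1/\epsilon)\le n^{o(1)}$. For fixed $\epsilon$, our upper bound is $\mathcal O(\log n\log\log n)$. The second factor comes from Lemma 3.7, and we do not know whether it is needed.
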